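# Contextual Treewidth in Bayesian Networks of Bounded In-Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-specific independence (CSI) lets a Bayesian network decompose in different ways under different assignments. We give each complete assignment, or *world*, its own best join tree, and call the width of that tree the *contextual treewidth* of the world. For networks with bounded in-degree and bounded domains, we prove two results. First, exact inference takes polynomial time whenever the worlds of positive probability have bounded contextual treewidth. Their join trees need not be known, and need not resemble one another. Second, suppose that the conditional probabilities are bounded away from zero and that unequal rows of a table are bounded away from each other. Then every sum-product network that approximates the distribution in total variation has size exponential in the contextual treewidth of typical worlds, up to a logarithmic factor in the exponent. For each such network, our algorithm constructs an approximation in time quasi-polynomial in the size of the smallest sum-product network with half the error, and in the inverse of the error.

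## 1 Introduction

For ordinary conditional independence, the cost of inference in a Bayesian network (BN) is governed by one number. Clustering is exponential in the treewidth of the moral graph [15], and there is strong evidence that large treewidth cannot be overcome in general [5, 14]. Boutilier, Friedman, Goldszmidt and Koller [3] showed how to exploit arcs that become *vacuous* once certain variables take certain values. They asked when the resulting savings are significant, and proposed using CSI to trade accuracy for speed. Our objective is to find a number that governs these savings.

Consider $m$ Markov chains of length $m$ that share a binary switch $S_t$ at each time $t$. The variable $X_{t,i}$ has parents $X_{t-1,i}$ and $S_t$. When $S_t$ takes the value *reset*, the arc from $X_{t-1,i}$ is vacuous. The moral graph has treewidth at least $m$. In any one world, however, the resets cut time into intervals, and the chains within an interval are independent given its switches. If no interval is longer than $r$, that world has a join tree of width $r+2$. If the switches are fair coins, then $r=O(\log m)$ with high probability.

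In this example it is easy to see where to cut. In general we might know only that each world has *some* narrow join tree, which may depend on the whole world. Inference must sum over exponentially many worlds without visiting them. Nor can we sum over join trees, since a world may have many and would be counted many times.

We show that, when in-degrees and domains are bounded, the mere existence of narrow join trees is enough for exact inference. We also prove a converse for networks whose parameters satisfy a regularity condition. If any small sum-product network approximates such a BN, then most worlds have narrow join trees. The sum-product network may use hidden mixtures and parameters unrelated to those of the BN. For these networks, therefore, CSI accounts for all compact approximation by sum-product networks, up to a quasi-polynomial.

Many methods exploit CSI. They include multinets [11], conditional cutsets [3], contextual variable elimination [24], value elimination [2], weighted model counting [6] and multiplicative models [27]. Poole [23] studies approximation by simplifying contexts. The general tractability guarantees that we know of assume a small global object, such as one elimination order, one backdoor set, or one shallow branching strategy [9, 10, 18]. Our hypothesis concerns each world separately, and our lower bound applies to each regular distribution separately.

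Section 2 defines contextual treewidth and states the results. Section 3 reorganizes the conditional probability tables (CPTs) as trees, so that CSI reduces to separation in a graph. Section 4 gives the algorithm and Section 5 the lower bound. We close with related ideas and open questions.

## 2 Context-Specific Independence and Join Trees

Let $\mathcal B$ be a BN over a set $U$ of $n\ge2$ variables. Each variable has at most $d$ values, and each family (a node with its parents) has at most $k$ members. **Throughout, $d$ and $k$ are constants.** We regard the CPT of $X$ as a function $f_X$ of the family of $X$, so that $P(x)=\prod_X f_X(x)$. Arithmetic on CPT entries has unit cost.

A *context* is an assignment to some of the variables, and a *world* is an assignment to all of them. We write $x_S$ for the restriction of $x$ to $S$. For a CPT $f$ and a context $c$, let $\operatorname{dep}(f,c)$ be the set of variables on which $f$ still depends after $c$ is substituted. When $c$ assigns parents of $X$, the unassigned parents outside $\operatorname{dep}(f_X,c)$ are those whose arcs the CPT makes vacuous.

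Two facts will be used repeatedly.

- **(D1)** If $c\subseteq c'$, then $\operatorname{dep}(f,c')\subseteq\operatorname{dep}(f,c)$.
- **(D2)** If $c$ and $c'$ are compatible and $c'$ assigns no variable of $\operatorname{dep}(f,c)$, then $\operatorname{dep}(f,c)\subseteq\operatorname{dep}(f,c')$.

The first is immediate. For the second, substituting $c'$ after $c$ changes nothing, so $\operatorname{dep}(f,c)=\operatorname{dep}(f,c\cup c')$ and (D1) applies.

**Definition 2.1:** A context $c$ *separates* two sets of variables if there is no CPT $f$ for which $\operatorname{dep}(f,c)$ meets both.

**Definition 2.2:** A *join tree for the world $x$* is a tree whose nodes are labeled by sets of variables, called *clusters*, such that:

1. each variable occurs in a nonempty connected set of clusters;
2. for each edge, if $S$ is the intersection of its two clusters, then $x_S$ separates the variables occurring on one side of the edge from those occurring on the other.

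Its *width* is the size of its largest cluster, minus one. The *contextual treewidth* $\operatorname{ctw}(x)$ is the least width of a join tree for $x$.

An ordinary join tree is a join tree for every world, so $\operatorname{ctw}(x)$ is at most the treewidth of the moral graph. If a conditional cutset [3] instantiates $r$ variables on the branch containing $x$, then $\operatorname{ctw}(x)<r+k$. To see this, add those variables to every cluster of a join tree for the remaining singly connected network.

We express results as *sum-product networks* (SPNs) [7, 25]. An SPN is a rooted acyclic circuit whose leaves are indicators $[X=a]$. The *scope* of a node is the set of variables below it, and the root has scope $U$. The children of a product node have disjoint scopes. The children of a sum node have equal scopes and nonnegative weights. The *size* is the number of nodes plus edges, and the *distribution* of an SPN is the function it computes, normalized.

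An SPN is *deterministic* if, in every world, at most one child of each sum node is nonzero. An SPN yields marginals in linear time, and a deterministic one also yields most probable explanations.

**Theorem 2.3:** *Given $\mathcal B$ and an integer $w\ge1$, one can construct in time $n^{O(w^a)}$, where $a=6(k^2+1)$, a deterministic SPN computing*
$$x\mapsto P(x)\cdot[x\in\Omega]$$
*for a set $\Omega$ that contains every world with $\operatorname{ctw}(x)\le w$.*

This theorem places no condition on the parameters. Suppose that every world of positive probability consistent with evidence $e$ has contextual treewidth at most $w$. Then the SPN gives $P(e)$, the posterior marginals and a most probable explanation exactly, in polynomial time for fixed $w$. Worlds excluded by the evidence or by zeros in the CPTs may have any width.

A converse must place some condition on the parameters. Whatever its graph, a BN has a small approximation if nearly all its mass lies on one world, or if all its dependencies are negligible. We write $\operatorname{TV}$ for total variation distance.

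**Definition 2.4:** For $\delta,\gamma\in(0,1)$, a BN is *$(\delta,\gamma)$-regular* if every CPT entry is at least $\delta$, and any two rows of the same CPT are either equal or at total variation distance at least $\gamma$.

For example, a BN whose entries are nonzero and specified to two decimal places is $(0.01,0.01)$-regular. The definition allows any pattern of CSI and any out-degree.

**Theorem 2.5:** *There is a constant $C=C(k,d,\delta,\gamma)$ with the following property. If $\mathcal B$ is $(\delta,\gamma)$-regular, $Q$ is the distribution of an SPN of size $N$, and $0<\eta<1$, then*
$$P\bigl(\operatorname{ctw}(x)>C\log n\,\log(N/\eta)\bigr)\ \le\ \operatorname{TV}(P,Q)+\eta .$$

The two theorems give a single procedure that is nearly optimal on every regular network.

**Corollary 2.6:** *Fix $k,d,\delta,\gamma$. Given a $(\delta,\gamma)$-regular BN and $0<\varepsilon<1$, one can construct a deterministic SPN whose distribution is within total variation distance $\varepsilon$ of $P$. If some SPN of size $N$ is within distance $\varepsilon/2$ of $P$, the construction takes time $\exp\bigl((\log(N/\varepsilon))^{O(1)}\bigr)$.*

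**Proof:** Apply Theorem 2.3 with $w=1,2,\dots$ until $P(\Omega)\ge1-\varepsilon$. The resulting distribution $P(\cdot\mid\Omega)$ is at distance $1-P(\Omega)$ from $P$. By Theorem 2.5 with $\eta=\varepsilon/2$, we stop once $w\ge C\log n\log(2N/\varepsilon)$. The time bound follows because $n\le N$. ∎

Let $N_\varepsilon$ be the least size of an SPN within distance $\varepsilon$ of $P$. Let $w_\varepsilon$ be the least $w\ge1$ with $P(\operatorname{ctw}(x)>w)\le\varepsilon$. For regular networks and $\varepsilon<1/2$, the theorems say that
$$\varepsilon\cdot2^{\Omega(w_{2\varepsilon}/\log n)}\ \le\ N_\varepsilon\ \le\ n^{O(w_\varepsilon^{\,a})}.$$

## 3 Choosing Structured Representations of CPTs

Separation by a context is less convenient than separation in a graph, because several different variables may each be able to make an arc vacuous. We remove this choice by writing every CPT as a tree and using only the CSI obtained by instantiating that tree from the root down. Poorly chosen trees could lose a great deal in this way. We show that the trees can be chosen once so that they serve all worlds of small width.

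Following [3], we call the nodes of such a tree *t-nodes*. A t-node in the tree for $f$ is identified by its *path* $\pi$, the list of assignments leading to it. We also treat $\pi$ as a context. If $\operatorname{dep}(f,\pi)$ is empty, the t-node is a leaf and holds the resulting value of $f$. Otherwise it tests a variable $v(f,\pi)\in\operatorname{dep}(f,\pi)$ and has one child for each value. The tree for $f_X$ may test $X$ like any other variable.

We build all the trees together, level by level. Let $F_\pi$ be the set of CPTs whose tree has an internal t-node with path $\pi$. The *load* of a variable $Y$ at $\pi$ is the size of the set
$$\{\,v(f,\pi): f\in F_\pi,\ Y\in\operatorname{dep}(f,\pi)\,\}.$$
To keep loads small, we minimize $t$ over nonnegative $p$ and $q$ subject to
$$\sum_{V\in\operatorname{dep}(f,\pi)}p_{f,V}=1,\qquad q_{Y,V}\ge p_{f,V},\qquad \sum_V q_{Y,V}\le t .$$
The first constraint is imposed for each $f\in F_\pi$, the second for each $f\in F_\pi$ and all $Y,V\in\operatorname{dep}(f,\pi)$, and the third for each $Y$.

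We then let $v(f,\pi)$ be a variable $V$ with $p_{f,V}\ge1/k$. Every load at $\pi$ is therefore at most $kt$. The whole construction takes polynomial time.

**Lemma 3.1:** *If $\pi$ agrees with some world $x$ with $\operatorname{ctw}(x)\le w$, then every load at $\pi$ is at most $\lambda=k(w+1)^k$.*

**Proof:** Root a join tree for $x$ of width at most $w$. Let $\operatorname{top}(Y)$ be the highest cluster containing $Y$, and write $Y\to Y'$ if $Y'\in\operatorname{top}(Y)$. Since $Y\to Y$, at most $(w+1)^k$ variables can be reached from $Y$ within $k$ steps.

Fix $f\in F_\pi$ and put $D=\operatorname{dep}(f,\pi)$. Call $Y\in D$ *final* if the top clusters of all members of $D$ lie in the subtree rooted at $\operatorname{top}(Y)$.

Suppose $Y\in D$ is not final, and let $S$ be the intersection of $\operatorname{top}(Y)$ with its parent. Members of $D$ occur on both sides of this edge. If $S$ missed $D$, then (D2) would give $D\subseteq\operatorname{dep}(f,x_S)$, contradicting Definition 2.2. Hence there is $Y'\in S\cap D$. It satisfies $Y\to Y'$, and its top cluster is strictly higher than that of $Y$.

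Every member of $D$ thus reaches a final variable within $k-1$ steps. All final variables have the same top cluster. If we pick one of them, $V_f$, every member of $D$ reaches $V_f$ within $k$ steps. Setting $p_{f,V_f}=1$ for each $f$ therefore gives a feasible solution with $t\le(w+1)^k$. ∎

The trees define a graph for each world.

**Definition 3.2:** The graph $G(x)$ has vertex set $U$. For each internal t-node $(f,\pi)$ with $\pi\subseteq x$, it joins $v(f,\pi)$ to every other variable of $\operatorname{dep}(f,\pi)$. The two ends of such an edge, together with the variables of $\pi$, form a *witness* for the edge. For $S\subseteq U$, the graph $G(x_S)$ has vertex set $S$ and contains the edges of $G(x)$ that have a witness inside $S$.

As the notation suggests, $G(x_S)$ depends only on $x_S$. By (D1), each variable tested along a path is joined to everything on which the CPT still depends further down. Hence **every witness is a clique of $G(x)$**. The same holds for the set of variables on the path to any leaf reached by $x$.

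**Lemma 3.3:** *For any $S\subseteq U$, the components of $G(x)-S$, and the set of neighbors of each component, depend only on $x_S$.*

**Proof:** In each tree, follow $x$ to the first t-node $(f,\pi)$ that tests a variable $V\notin S$, or to a leaf if there is none. This part of the path is determined by $x_S$, and so are the edges it produces. An edge produced further down joins two members of $\operatorname{dep}(f,\pi)$, both of which are already joined to $V$. Such edges change neither the components nor their neighbors. ∎

For the rest of this section and the next, fix $w$ and put
$$s=(w+1)(1+k\lambda^k)=O(w^{k^2+1}).$$

**Lemma 3.4:** *If $\operatorname{ctw}(x)\le w$, then for every $W\subseteq U$ there is a set $S$ of at most $s$ variables such that no component of $G(x)-S$ contains more than half of $W$.*

**Proof:** Take a join tree for $x$ of width at most $w$. A cluster $J$ partitions the variables outside it into *branches*, one for each incident edge. Orient an edge toward a side if the variables occurring only on that side include more than half of $W$. Some cluster $J$ has no outgoing edge, so none of its branches contains more than half of $W$. By (D1), each set $\operatorname{dep}(f,x_J)$ lies within one branch.

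Let $S$ consist of $J$ and all variables $v(f,\pi)$ such that $\pi\subseteq x$ and $\operatorname{dep}(f,\pi)$ meets $J$. An edge of $G(x)-S$ comes from a t-node for which $\operatorname{dep}(f,\pi)$ misses $J$. By (D2), its ends lie in $\operatorname{dep}(f,x_J)$, and hence in one branch. So each component of $G(x)-S$ lies in one branch.

To bound $|S|$, fix $Y\in J$. Consider the paths $\pi\subseteq x$ such that $Y\in\operatorname{dep}(f,\pi)$ for some $f\in F_\pi$. Each nonempty path of this kind extends a shorter one by a variable counted in the load of $Y$, with the value that $x$ gives it. By Lemma 3.1, there are at most $\lambda^j$ such paths of length $j$. Thus $Y$ brings at most $\lambda+\dots+\lambda^k\le k\lambda^k$ further variables into $S$. ∎

## 4 Exploiting Contextual Treewidth in Inference

We now prove Theorem 2.3. We first give each world a single decomposition, so that no world is counted twice. We then show that a dynamic program can recognize this decomposition from a short summary of each subproblem.

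### 4.1 A Canonical Decomposition

A *block* is a triple $b=(K,W,c)$, where $|W|\le3s+1$ and $c$ is an assignment to $W$, such that for worlds $x\supseteq c$ the set $K$ is a component of $G(x)-W$ whose set of neighbors is exactly $W$. By Lemma 3.3, the choice of $x$ does not matter. The blocks with $W=\emptyset$ are the *initial* blocks, and they partition $U$.

Let $y$ be an assignment to $K$, and let $x$ extend $c\cup y$. The graph $G(c\cup y)$ contains every edge of $G(x)$ with an end in $K$. Indeed, a witness for such an edge is a clique meeting $K$, and so lies in $K\cup W$.

An *$A$–$B$ cut* is a set of vertices that meets every path from $A$ to $B$. It may contain vertices of $A$ and $B$. A minimum $A$–$B$ cut $S$ is *closest* if the only $A$–$S$ cut of size at most $|S|$ is $S$ itself. It is a standard consequence of submodularity that exactly one minimum cut is closest (see, e.g., [13]).

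Given $b$ and $y$, we select a set $Z\subseteq K$ as follows. All orderings are fixed in advance.

1. If $|W|\le3s$, let $Z$ consist of the first variable of $K$.
2. If $|W|=3s+1$, find the first ordered partition $(A,B)$ of $W$, with $|A|,|B|\le2s$, that has an $A$–$B$ cut of size at most $s$ in $G(c\cup y)$. Let $S$ be its closest minimum cut, and let $Z=S\cap K$. If there is no such partition, the selection *fails*.

Let $K_1,\dots,K_m$ be the components of $G(x)-(W\cup Z)$ inside $K$. Let $W_i\subseteq W\cup Z$ be the set of neighbors of $K_i$, and let $c_i=x_{W_i}$. The triples $b_i=(K_i,W_i,c_i)$ are the *children*. By Lemma 3.3, they are determined by $b$, $Z$ and $z=y_Z$.

**Lemma 4.1:** *If the selection does not fail, then $1\le|Z|\le s$ and the children are blocks. If $\operatorname{ctw}(x)\le w$, the selection does not fail.*

**Proof:** Both claims are clear in case 1. In case 2, the sets $A$ and $B$ have at least $s+1$ members each, so both have a member outside $S$. The set $K$ is connected and adjacent to these two members, so $S$ meets $K$. No $K_i$ is adjacent to both $A\setminus S$ and $B\setminus S$. Hence $W_i$ lies in $A\cup S$ or in $B\cup S$, and $|W_i|\le3s$.

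Now suppose $\operatorname{ctw}(x)\le w$, and let $S'$ be the set given by Lemma 3.4 for $W$. Each component of $G(x)-S'$ contains at most $2s$ members of $W$. We divide the components into two groups, each containing at most $2s$ members of $W$. If one component contains more than $s$ members, it forms the first group. Otherwise we add components to the first group until it contains more than $s$ members, or none remain.

Since $3s+1\le4s$, we can distribute $W\cap S'$ between the groups to obtain a partition $(A,B)$ with $|A|,|B|\le2s$. Then $S'\cap(K\cup W)$ is an $A$–$B$ cut in $G(c\cup y)$ of size at most $s$. ∎

Starting from the initial blocks and selecting recursively, we obtain the *canonical decomposition* of $x$. Let $\Omega$ be the set of worlds for which no selection fails. By Lemma 4.1, $\Omega$ contains every world of contextual treewidth at most $w$.

### 4.2 Summarizing a Block

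The selected set $Z$ depends on all of $y$, whereas we need to sum over the children separately. The following summary carries the information that is needed.

**Definition 4.2:** Let $H$ be a graph with a set $T$ of *terminals*. For disjoint $A,B\subseteq T$, let $\tau(A,B)$ be the least number of nonterminals whose removal, together with that of $T\setminus(A\cup B)$, leaves no path from $A$ to $B$. If this number exceeds $s$ or does not exist, put $\tau(A,B)=s+1$. The function $\tau$ is the *type* of $H$ over $T$.

We write $\tau\oplus\tau'$ for the pointwise sum of two types, capped at $s+1$.

**Lemma 4.3:**

*(a) If the common vertices of two graphs are exactly the terminals, and their types are $\tau$ and $\tau'$, then their union has type $\tau\oplus\tau'$.*

*(b) For $A,B,D\subseteq T$, the type determines the least number of nonterminals in an $A$–$B$ cut whose intersection with $T$ is $D$, capped at $s+1$. It therefore determines the type over any subset of $T$.*

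*(c) For a fixed set $T$ with $|T|\le4s+1$, only $2^{O(s^6)}$ functions are types of graphs.*

**Proof:** (a) After $T\setminus(A\cup B)$ is removed, a minimal path from $A$ to $B$ has no terminal in its interior. It therefore lies in one of the two graphs.

(b) The number in question is the minimum of $\tau(A',B')$ over partitions $(A',B')$ of $T\setminus D$ with $A\setminus D\subseteq A'$ and $B\setminus D\subseteq B'$. It is $s+1$ if there is no such partition. Any set of nonterminals separating such a pair forms an $A$–$B$ cut together with $D$. Conversely, given a cut, take $A'$ to be the terminals still reachable from $A\setminus D$.

For $T'\subseteq T$, the type over $T'$ at $(A,B)$ is found by adding $|D\setminus T'|$ to this number, minimizing over all $D$ with $D\cap T'=T'\setminus(A\cup B)$, and capping.

(c) Direct each edge both ways. Replace each terminal by $s+1$ *sources*, which inherit its outgoing arcs, and $s+1$ *sinks*, which inherit its incoming arcs. A minimal cut of size at most $s$ contains none of these copies, since it cannot contain all $s+1$ twins. By Menger's theorem, $\tau(A,B)$ is the maximum number of disjoint paths from the sources of $A$ to the sinks of $B$, capped at $s+1$.

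Call a set of copies independent if its members are the endpoints of disjoint paths starting at sources, where paths of length zero are allowed. This defines a gammoid on $r=2(s+1)|T|=O(s^2)$ elements. Let $I$ be the set of sources of $T\setminus A$. The maximum above equals the rank of $I$ together with the sinks of $B$, minus $|I|$. So the gammoid determines the type.

Every gammoid is representable over some field [20]. For $r\ge12$, there are at most $2^{r^3/4}$ representable matroids on a given set of $r$ elements [21]. ∎

**Lemma 4.4:** *Fix a block $(K,W,c)$, a nonempty set $Z\subseteq K$ of size at most $s$, and an assignment $z$ to $Z$. Define the triples $(K_i,W_i,c_i)$ as above, and let $y=z\cup y_1\cup\dots\cup y_m$, where $y_i$ assigns $K_i$. Then the type $\sigma$ of $G(c\cup y)$ over $W\cup Z$ is the capped sum of the types of $G(c\cup z)$ and the graphs $G(c_i\cup y_i)$. Moreover, $\sigma$ determines whether $Z$ is the set selected for $y$.*

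Here a type over $W_i$ is extended to $W\cup Z$ by adding isolated terminals.

**Proof:** A clique inside $K\cup W$ lies either in $W\cup Z$ or in a single set $K_i\cup W_i$. Applying this to witnesses gives
$$G(c\cup y)=G(c\cup z)\cup\bigcup_i G(c_i\cup y_i).$$
The first claim now follows from Lemma 4.3(a).

The second claim is trivial in case 1. In case 2, Lemma 4.3(b) shows that $\sigma$ determines whether the selection fails. If it does not, $\sigma$ also determines the chosen partition $(A,B)$ and the size $\kappa\le s$ of its minimum cuts. The set $Z$ is then selected exactly when some $S\subseteq W\cup Z$ with $S\cap K=Z$ satisfies two conditions:

- $S$ is an $A$–$B$ cut of size $\kappa$;
- for each $V\in S$, there is no $A$–$S$ cut of size at most $\kappa$ that avoids $V$.

The second condition says that $S$ is closest. Since $S$ consists of terminals, Lemma 4.3(b) decides both. ∎

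### 4.3 Constructing the Sum-Product Network

Let $\theta(c,z)$ be the product of the values at all leaves, in all the trees of Section 3, whose path is contained in $c\cup z$ and mentions a variable of $Z$.

For $x\in\Omega$, we claim that $P(x)$ is the product of the numbers $\theta(c,z)$ over the canonical decomposition, times the values of any constant CPTs. Consider a leaf reached by $x$ whose path has a nonempty set $R$ of variables. Since $R$ is a clique, the blocks of the decomposition whose set $K$ meets $R$ form a chain. At the last of them, $R\subseteq W\cup Z$ and $R$ meets $Z$, so the leaf is counted. At the earlier ones, $R$ has a member in $K\setminus Z$. At all other blocks, $R$ misses $Z$. Each such leaf is therefore counted exactly once.

For a block $b$ and a type $\tau$ over $W$, define $\Phi_{b,\tau}(y)$ as follows. If $G(c\cup y)$ has type $\tau$ and the recursive selection from $(b,y)$ never fails, it is the product of the numbers $\theta$ encountered in that selection. Otherwise it is zero.

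We construct these functions in order of increasing $|K|$. Consider every pair $(Z,z)$ with $1\le|Z|\le s$ whose children $b_1,\dots,b_m$ are blocks. For types $\sigma$ over $W\cup Z$, put
$$\Psi^{Z,z}_{0,\sigma}=\begin{cases}\prod_{V\in Z}[V=z_V]&\text{if }\sigma\text{ is the type of }G(c\cup z),\\[2pt]0&\text{otherwise,}\end{cases}$$
$$\Psi^{Z,z}_{i,\sigma}=\sum_{\sigma'\oplus\tau'=\sigma}\Psi^{Z,z}_{i-1,\sigma'}\cdot\Phi_{b_i,\tau'}\qquad(1\le i\le m).$$
By Lemmas 4.1 and 4.4,
$$\Phi_{b,\tau}=\sum_{Z,z,\sigma}\theta(c,z)\,\Psi^{Z,z}_{m,\sigma},$$
where the sum is over those triples for which $\sigma$ shows that $Z$ is selected and gives the type $\tau$ over $W$. The root multiplies the functions $\Phi$ of the initial blocks, and is weighted by the constant CPTs.

These equations describe an SPN. The factors of each product have disjoint scopes, and the terms of each sum have equal scopes. The SPN is deterministic, because $y$ determines $Z$, $z$ and all the types.

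We omit empty sums and the products that use them. Every type that remains is then the type of an actual graph, so Lemma 4.3(c) applies. There are $n^{O(s)}$ blocks and $n^{O(s)}$ pairs $(Z,z)$, and each operation on types takes time $2^{O(s)}$. The total time is $n^{O(s)}2^{O(s^6)}$, which proves Theorem 2.3. ∎

## 5 The Limits of Approximation

We now prove Theorem 2.5. Throughout this section $\mathcal B$ is $(\delta,\gamma)$-regular. Each node of an SPN supplies a distribution under which the variables in its scope are independent of the rest. We show that such a distribution can overlap substantially with $P$ only on worlds in which a small context separates the two parts.

### 5.1 Independence Across a Cut

Fix a partition $(A,B)$ of $U$, and a distribution $\Pi$ under which $A$ and $B$ are independent. A CPT $f$ *crosses* in context $c$ if $\operatorname{dep}(f,c)$ meets both $A$ and $B$. Put $\alpha=\delta^{2k}\gamma^2/2$.

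**Lemma 5.1:** *Suppose that $m$ CPTs $f_X$ cross in context $c$, that their sets $\operatorname{dep}(f_X,c)$ are pairwise disjoint, and that $c$ assigns none of their nodes $X$. Then*
$$\sum_{x\supseteq c}\sqrt{P(x)\Pi(x)}\ \le\ e^{-\alpha m/4}.$$

**Proof:** Write worlds as pairs $(a,b)$ of assignments to $A$ and $B$. Let $M(a,b)=\sqrt{P(a,b)}$ if $(a,b)$ extends $c$, and $M(a,b)=0$ otherwise. The square roots of the two marginals of $\Pi$ are unit vectors, so the sum is at most the spectral norm $\|M\|$. Furthermore,
$$\|M\|^4\le\operatorname{tr}\bigl((MM^{\mathsf T})^2\bigr)=\sum\sqrt{P(a,b)\,P(a',b')\,P(a,b')\,P(a',b)},\tag{1}$$
where $x=(a,b)$ and $x'=(a',b')$ range over worlds extending $c$.

For a variable $X$, let $\hat x$ agree with $x$ on the side containing $X$ and with $x'$ on the other side. Let $\hat x'$ be the opposite hybrid. The summand in (1) is $\prod_X g_X$, where
$$g_X=\sqrt{f_X(x)\,f_X(\hat x)}\ \sqrt{f_X(x')\,f_X(\hat x')}.$$

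Process the variables in topological order. Once the earlier variables have values in both worlds, $g_X$ is a function of the pair $(x_X,x'_X)$. If $c$ does not assign $X$, let $\beta_X$ be the sum of $g_X$ over all such pairs. This is a product of two sums of the form $\sum_j\sqrt{p_jq_j}$, where $p$ and $q$ are rows of $f_X$. Each such sum is at most $\sqrt{1-\operatorname{TV}(p,q)^2}$. Hence $\beta_X\le1$ always, and $\beta_X\le1-\gamma^2/2$ if $x$ and $\hat x$ select unequal rows.

Generate $(x,x')$ at random in this order. A variable assigned by $c$ takes its prescribed value in both worlds, and has $g_X\le1$. For any other variable, choose each pair of values with probability $g_X/\beta_X$, which is at least $\delta^2$. The sum in (1) is then at most $\mathbb E\prod_X\beta_X$, the product being over unassigned variables.

Let $f_X$ be one of the $m$ given CPTs. Some parent $Y\in\operatorname{dep}(f_X,c)$ lies on the side opposite $X$. So there are assignments $u,u'$ to $\operatorname{dep}(f_X,c)\setminus\{X\}$ that differ only at $Y$ and select unequal rows in context $c$. If $x\supseteq u$ and $x'\supseteq u'$, then $\hat x\supseteq u'$, and so $\beta_X\le1-\gamma^2/2$.

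This specifies a target pair of values for at most $k$ variables, and different CPTs specify targets for disjoint sets. Every pair has conditional probability at least $\delta^2$. We can therefore run the process using independent coins of bias $\delta^2$, one per variable, so that a variable takes its target whenever its coin shows heads.

Each of the $m$ CPTs gets all heads with probability at least $\delta^{2k}$, independently of the others. Thus $\mathbb E\prod_X\beta_X\le(1-\alpha)^m\le e^{-\alpha m}$. ∎

Let $\operatorname{sep}(x,A)$ be the least size of a set $S$ such that $x_S$ separates $A$ from $U\setminus A$.

**Lemma 5.2:** *There is a constant $C_0=C_0(k,d,\delta,\gamma)$ such that, for every $L>0$,*
$$\sum_{x:\ \operatorname{sep}(x,A)>C_0L}\sqrt{P(x)\Pi(x)}\ \le\ k\,e^{-L}.$$

**Proof:** Define
$$t_0=0,\qquad m_j=t_j+\frac4\alpha\,(L+t_j\ln d),\qquad t_{j+1}=t_j+k\,m_j .$$
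Each $t_j$ is a constant multiple of $L$. Let $C_0=t_k/L$.

We read a world $x$ in rounds $j=0,\dots,k-1$, starting from the empty context $c_0$. In round $j$, choose a maximal collection of CPTs that cross in $c_j$ and have disjoint sets $\operatorname{dep}(f,c_j)$. The choice depends only on $c_j$. If the collection has more than $m_j$ members, abort. Otherwise read all variables in these sets, obtaining $c_{j+1}$. By induction, $c_j$ assigns at most $t_j$ variables.

A CPT that crosses in $c_{j+1}$ also crosses in $c_j$. By maximality, at least one variable on which it depended was read in round $j$. After $k$ completed rounds, therefore, no CPT crosses. So the procedure aborts on every world with $\operatorname{sep}(x,A)>t_k$.

The possible contexts $c_j$ are leaves of a decision tree of depth at most $t_j$, so there are at most $d^{t_j}$ of them. If the procedure aborts at $c_j$, at least $m_j-t_j$ of the chosen CPTs belong to unassigned nodes. By Lemma 5.1, the worlds extending $c_j$ contribute at most $e^{-L}d^{-t_j}$. Summing over contexts and rounds gives the result. ∎

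### 5.2 From Sum-Product Networks to Join Trees

A *hierarchy* is a rooted binary tree whose leaves are the variables. We identify each of its nodes with the set of variables below it.

**Lemma 5.3:** *If $\operatorname{sep}(x,A)\le h$ for every node $A$ of some hierarchy, then $\operatorname{ctw}(x)\le h\log_{3/2}n$.*

**Proof:** We build a join tree recursively from pairs $(K,W)$ of disjoint sets such that $x_W$ separates $K$ from its complement. We start with $(U,\emptyset)$. If $|K|=1$, create the cluster $W\cup K$ and stop.

Otherwise descend the hierarchy, always toward the child containing more of $K$, to the first node $A$ with $|A\cap K|\le2|K|/3$. Then $|A\cap K|>|K|/3$. Choose $S$, with $|S|\le h$, such that $x_S$ separates $A$ from its complement. Create the cluster $W'=W\cup(S\cap K)$.

If $\operatorname{dep}(f,x_{W'})$ meets $K$, then by (D1) it lies inside $K\setminus S$. By (D2) it lies inside $\operatorname{dep}(f,x_S)$, and hence on one side of $A$. Thus $x_{W'}$ separates each of $(K\cap A)\setminus S$ and $K\setminus(A\cup S)$ from its complement. Recurse on those of the two sets that are nonempty, with $W'$ in place of $W$, and attach the resulting trees below the cluster $W'$.

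Each variable enters at one cluster and remains in all its descendants. Each edge below the cluster $W'$ has intersection $W'$, and we have just checked the required separation. So the result is a join tree for $x$. There are at most $\log_{3/2}n$ levels of splitting, so every cluster has at most $h\log_{3/2}n+1$ variables. ∎

**Proof of Theorem 2.5:** Remove the nodes of the SPN that compute zero, and make all products binary. At most $N$ nodes remain. Divide each node by its total mass and adjust the weights, so that the weights at each sum node form a distribution.

We can sample from $Q$ by letting every sum node choose a child independently. We then descend from the root, following the chosen child at each sum and both children at each product. The indicators reached specify a world, and the scopes of the visited nodes form a hierarchy.

Let $g$ be a node that is visited with positive probability. Let $A_g$ be its scope, and let $\Pi_g$ be the distribution of the sample given that $g$ is visited. Whether $g$ is visited depends only on choices at its proper ancestors. The value of a variable outside $A_g$ depends only on choices at nodes whose scope contains that variable. When $g$ is visited, the values in $A_g$ depend only on choices at $g$ and its descendants. Hence $A_g$ and its complement are independent under $\Pi_g$.

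Put $L=\ln(kN/\eta)$ and $h=C_0L$, and call $x$ *wide* if $\operatorname{ctw}(x)>h\log_{3/2}n$. By Lemma 5.3, every run that produces a wide world $x$ visits a node $g$ with $\operatorname{sep}(x,A_g)>h$. So $Q(x)$ is at most the sum of $\Pi_g(x)$ over those nodes, and
$$\min\{P(x),Q(x)\}\ \le\ \sqrt{P(x)Q(x)}\ \le\sum_{g:\ \operatorname{sep}(x,A_g)>h}\sqrt{P(x)\Pi_g(x)} .$$

By Lemma 5.2, the right side summed over all wide worlds is at most $Nke^{-L}=\eta$. Since $\sum_x\bigl(P(x)-\min\{P(x),Q(x)\}\bigr)=\operatorname{TV}(P,Q)$, the wide worlds have probability at most $\operatorname{TV}(P,Q)+\eta$. Finally, $h\log_{3/2}n=O(\log n\log(N/\eta))$. ∎

## 6 Concluding Remarks

For bounded families and domains, polynomial-time inference needs only a join tree of bounded width for each possible world. For regular networks, the widths of typical worlds also determine the size of the best approximating SPN, up to a quasi-polynomial and a factor of two in the error. In particular, requiring the SPN to be deterministic costs only that much for these networks. For general distributions, determinism can have exponential cost even when approximation is allowed [16].

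The closest earlier tractability results concern propositional formulas. Backdoors to bounded treewidth [10] and recursive backdoors [9, 18] also let the decomposition depend on the values assigned. Backdoor DNFs [22] allow overlapping contexts, as we do, for the purpose of deciding satisfiability. Our algorithm must in addition count each world once, at every level of a recursive decomposition. Sections 3 and 4 never use the normalization of the CPTs, so they apply equally to weighted model counting with clauses of bounded length.

Several of our tools are borrowed. The selection rule in Section 4.1 follows the separator recursion of Robertson and Seymour [26]. Canonical versions of that recursion, based on extremal minimum cuts, were developed for isomorphism testing [17]. The use of gammoids to summarize cuts comes from Kratsch and Wahlström [13].

Covering a circuit by products across cuts is the standard route to lower bounds [4, 19]. It has given treewidth bounds for exact representations of monotone formulas of bounded degree and arity [1], and approximation bounds for particular hard families [8, 16]. The trace in (1) is the swap identity used to measure Rényi entanglement entropy [12].

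The results have clear limits. The exponent in Theorem 2.3 is large, and the construction is not practical as it stands. Theorem 2.5 concerns SPNs, and does not rule out fast sampling methods or algorithms that subtract. It also gives no converse for the largest contextual treewidth over all worlds. In the example of the introduction, with generic parameters, the world with no resets has width at least $m$. Yet summing over the time of the next reset gives an exact SPN of polynomial size.

Three questions remain. Can the exponent in Theorem 2.3 be made linear in $w$? Is there a weighted form of contextual treewidth that accounts for weak dependencies, and so removes the gap $\gamma$? And can the bound on family size be replaced by a bound on the size of the CPT-trees?
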